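# Streaming Non-Submodular Maximization on the Integer Lattice with Memory Governed by the Support of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract:** On the integer lattice, the budget $k$ can be far larger than the number of distinct items in a good solution. We give a deterministic one-pass algorithm for monotone maximization under a cardinality constraint whose memory depends on the latter number instead. Given $d$ and a lower bound $\gamma$ on the diminishing-return (DR) ratio, it obtains a $(1-\varepsilon)\gamma/(1+\gamma)$ fraction of the best value of a feasible vector with at most $d$ nonzero coordinates. It stores $O(\gamma^{-2}d\,\varepsilon^{-1/2}\log^2(2/\varepsilon))$ items, independently of $k$, and queries vectors of size at most $13k$. A variant attains the same ratio against the unrestricted optimum with $O(k/\sqrt\varepsilon)$ items. We then consider algorithms that query and output only stored items, with memory independent of the stream length. For fixed $\gamma$ and large $k=d$, neither the ratio nor the factor $d/\sqrt\varepsilon$ can be improved, even if the weak DR ratio is arbitrarily close to 1.

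**Key words:** integer lattice; DR ratio; weak DR ratio; streaming algorithm; memory complexity

## 1 Introduction

Diminishing returns make many selection problems tractable. Nemhauser et al. [1] proved that the greedy algorithm has ratio $1-1/\mathrm e$ for a monotone submodular set function under a cardinality constraint. In budget allocation [2], an item can be bought many times, so a solution is an integer vector. Soma and Yoshida [3] developed approximation algorithms for that domain. For objectives that are not submodular, Das and Kempe [4] introduced the submodularity ratio, and Kuhnle et al. [5] defined the DR ratio $\gamma_f$ and the weak DR ratio $\gamma_f^w\ge\gamma_f$ on the lattice. Offline, the larger parameter governs the problem: greedy has ratio $1-\mathrm e^{-\gamma_f^w}$, which Harshaw et al. [6] showed to be tight.

For submodular set functions in a stream, Badanidiyuru et al. [7] obtained ratio $1/2-\varepsilon$ in one pass, and Kazemi et al. [8] reduced the memory to $O(k/\varepsilon)$ items. Feldman et al. [9] proved that $1/2$ is optimal. Hajiaghayi et al. [10] recently reached it under a knapsack constraint, with memory linear in the size of the largest feasible set. Elenberg et al. [11] showed that a constant weak ratio alone does not ensure a constant approximation in adversarial order, and Wang et al. [12] gave streaming algorithms based on the DR ratio. The closest work is that of Tan et al. [13] on the integer lattice. Their one-pass algorithm has ratio
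$$\min\{(1-\varepsilon)\gamma_f/2^{\gamma_f},\ 1-1/(\gamma_f^w2^{\gamma_f})\},$$
memory $O(k/\varepsilon^2)$, and $O(\varepsilon^{-1}\log k\log(k/\varepsilon))$ queries per item. This ratio is at most $1-2^{-\gamma_f}$, which is below $\gamma_f/(1+\gamma_f)$ for $0<\gamma_f<1$.

The ratio $\gamma/(1+\gamma)$ itself comes from rebalancing the standard threshold argument. Our contributions concern the memory needed to approach it and the role of the weak DR ratio.

* **Memory independent of the budget (Theorem 2).** If an optimal solution uses at most $d$ distinct items, and $d$ and $\gamma$ are given, then $O(\gamma^{-2}d\,\varepsilon^{-1/2}\log^2(2/\varepsilon))$ stored items suffice. Without either piece of information, $O(k/\sqrt\varepsilon)$ items suffice. The number of queries per item also improves on Ref. [13].
* **The weak DR ratio does not help (Theorem 3).** Even when $\gamma_f^w$ is arbitrarily close to 1, the limiting one-pass ratio is $\gamma/(1+\gamma)$. For fixed $\gamma$, approaching it within a factor $1-\varepsilon$ takes $\Omega(d/\sqrt\varepsilon)$ items when $k=d$ is large.

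Several ingredients are borrowed. The threshold rule is from Ref. [7], the removal of outdated estimates is from Ref. [8], and the binary search extends that of Refs. [3, 5]. Exponentially increasing prices are a standard device in online packing [14]. The lower bound builds on the coverage functions of Ref. [9], the amplified hidden items of Ref. [6], the simulation argument of Huang et al. [15], and the quadratic smoothing of a maximum [16].

### 1.1 Problem

The items of a finite set $G$ arrive once each, in an arbitrary order. Item $e$ comes with a bound $\boldsymbol c(e)$. Let $D_{\boldsymbol c}=\{\boldsymbol s\in\mathbf N^G:\boldsymbol s\le\boldsymbol c\}$, and call $\boldsymbol s(G)=\sum_e\boldsymbol s(e)$ the size of $\boldsymbol s$. For a monotone $f:D_{\boldsymbol c}\to\mathbf R_+$ with $f(\boldsymbol 0)=0$, the problem is
$$\max\{f(\boldsymbol s):\ \boldsymbol s\le\boldsymbol c,\ \boldsymbol s(G)\le k\}.$$
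We may assume $\boldsymbol c(e)\le k$. Let $OPT$ be the optimal value. For $1\le d\le k$, let $OPT_d$ be the best value of a feasible vector with at most $d$ nonzero coordinates, so that $OPT_k=OPT$. The output must be feasible, but it may have more than $d$ nonzero coordinates.

We use the element-store model [15]. An algorithm may evaluate $f$ on vectors supported on its stored items and the current item. Its output is supported on stored items, and a discarded item is lost. Memory is the number of stored items. The auxiliary data of our algorithms obey the same bounds, whereas our lower bound allows unlimited auxiliary data.

### 1.2 Preliminary

Let $\chi_e$ be the unit vector of $e$, and write $f(\boldsymbol t|\boldsymbol s)=f(\boldsymbol s+\boldsymbol t)-f(\boldsymbol s)$.

**Definition 1** [5] The DR ratio $\gamma_f$ is the largest number in $[0,1]$ such that $\gamma_f f(\chi_e|\boldsymbol t)\le f(\chi_e|\boldsymbol s)$ whenever $\boldsymbol s\le\boldsymbol t$ and $\boldsymbol t+\chi_e\le\boldsymbol c$.

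**Definition 2** [5] The weak DR ratio $\gamma_f^w$ is the largest number in $[0,1]$ such that, whenever $\boldsymbol s\le\boldsymbol t\le\boldsymbol c$,
$$\gamma_f^w\,(f(\boldsymbol t)-f(\boldsymbol s))\le\sum_{e:\,\boldsymbol t(e)>\boldsymbol s(e)}(\boldsymbol t(e)-\boldsymbol s(e))f(\chi_e|\boldsymbol s).$$

Throughout, $0<\gamma\le\gamma_f$ and $K=1/\gamma$. The most that $\alpha$ further copies of $e$ can add to any extension of $\boldsymbol s$ is
$$\Gamma(e,\alpha|\boldsymbol s)=\max\{f(\alpha'\chi_e|\boldsymbol t):\ \boldsymbol t\ge\boldsymbol s,\ 0\le\alpha'\le\alpha,\ \boldsymbol t+\alpha'\chi_e\le\boldsymbol c\}.$$

**Remark 1** The quantity $\Gamma$ is nonincreasing in $\boldsymbol s$. Raising one coordinate at a time gives, for $\boldsymbol s,\boldsymbol t\in D_{\boldsymbol c}$,
$$f(\boldsymbol t)\le f(\boldsymbol s\vee\boldsymbol t)\le f(\boldsymbol s)+\sum_{e:\,\boldsymbol t(e)>0}\Gamma(e,\boldsymbol t(e)|\boldsymbol s).\tag{1}$$

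Section 2 presents the search subroutine, an algorithm that uses an estimate of the optimal value, the one-pass algorithm, and the lower bound. Section 3 concludes.

## 2 Main Result

### 2.1 Binary search with a charge

To limit the number of distinct items, we require each accepted item to pay for $q$ extra units of budget. In Algorithm 1, $\theta$ is the price of one unit and $R$ is the available budget.

**Algorithm 1 Search$(\boldsymbol s,e,\theta,q,R)$**

**Input:** $\boldsymbol s\in D_{\boldsymbol c}$, $e\in G$, $\theta>0$, $q\ge0$, $R\in(0,\infty]$.

1. Put $\bar\alpha=\min\{\boldsymbol c(e)-\boldsymbol s(e),\lceil R\rceil\}$. Call $\alpha\in\{1,\dots,\bar\alpha\}$ *good* if $f(\alpha\chi_e|\boldsymbol s)\ge\theta\min\{\alpha+q,R\}$.
2. If $\bar\alpha=0$ or $\bar\alpha$ is good, return $\bar\alpha$.
3. If none of the powers $1,2,4,\ldots\le\bar\alpha$ is good, return 0.
4. Bisect between a good power and $\bar\alpha$, and return a good $\alpha$ such that $\alpha+1$ is not good.

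**Lemma 1** Algorithm 1 makes $O(\log(2k))$ queries. Let $\alpha$ be its output and $\boldsymbol s'=\boldsymbol s+\alpha\chi_e$. If $\alpha=0$ or $\alpha+q<R$, then
$$\gamma\,\Gamma(e,\alpha^*|\boldsymbol s')\le\theta(\alpha^*+2q)\qquad\text{for all }\alpha^*\in\mathbf N.$$

**Proof** The query bound is immediate. If $\boldsymbol s'(e)=\boldsymbol c(e)$, then $\Gamma=0$, so assume otherwise.

If $\alpha>0$ and $\alpha+q<R$, then $\alpha<\bar\alpha$. Thus $\alpha$ is good and $\alpha+1$ is not. Subtraction gives $f(\chi_e|\boldsymbol s')<\theta$, and Definition 1 yields the claim.

Now let $\alpha=0$. The numbers $m_i=\min_{0\le i'\le i}f(\chi_e|\boldsymbol s+i'\chi_e)$ are nonincreasing. For $\boldsymbol t\ge\boldsymbol s$ with $\boldsymbol t+\alpha'\chi_e\le\boldsymbol c$ and for $1\le a\le\alpha'$, we therefore have
$$\gamma f(\alpha'\chi_e|\boldsymbol t)\le\sum_{i<\alpha'}m_i\le\frac{\alpha'}{a}\sum_{i<a}m_i\le\frac{\alpha'}a f(a\chi_e|\boldsymbol s).$$
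If $\alpha'\le\bar\alpha$, let $a$ be the power of two in $(\alpha'/2,\alpha']$. It is not good, so the right side is at most $\theta(\alpha'+2q)$. If $\alpha'>\bar\alpha$, then $\bar\alpha=\lceil R\rceil$, and $a=\bar\alpha$ gives the bound $\theta\alpha'$. ■

### 2.2 Streaming algorithm with an estimate of the optimal value

Put $V=OPT_d/(1+K)$. In this subsection we are given $u>0$ with $4u/3\le V\le2u$. Let $L\ge1$ be the least integer for which $\delta=8^{-L}$ satisfies $7\delta^2\le\varepsilon$. Then $\delta=\Theta(\sqrt\varepsilon)$.

**Charges.** Set $\kappa=\gamma^2/156$ and $q_i=(\delta^2k/d)(1+\kappa/d)^i$. For a vector $\boldsymbol s$ with $m$ nonzero coordinates and a number $v$, define
$$q(\boldsymbol s)=q_m,\quad Q(\boldsymbol s)=\sum_{i=0}^{m-1}q_i,\quad R(\boldsymbol s)=k-\boldsymbol s(G)-Q(\boldsymbol s),\quad \theta_v(\boldsymbol s)=\frac{v-f(\boldsymbol s)}{R(\boldsymbol s)}.$$
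Summing the geometric series, and using $\ln(1+\kappa/d)\ge\kappa/(2d)$, gives
$$d\,q(\boldsymbol s)=\delta^2k+\kappa Q(\boldsymbol s),\qquad m\le\frac{2d}\kappa\ln\Big(1+\frac{\kappa Q(\boldsymbol s)}{\delta^2k}\Big).\tag{2}$$
The charges keep the support small, but they cause useful items to be rejected. We recover this loss after the pass by spending the withheld budget $Q(\boldsymbol s)$ on a separate *reserve vector* $\boldsymbol z$.

**Targets and mixtures.** For $0\le\ell\le L$, partition $[u,2u)$ into *level-$\ell$ cells* $[a,a+h_\ell)$ of length $h_\ell=\delta u8^{-\ell}$. The left endpoints of the level-$L$ cells are the *targets*. There are $\delta^{-2}$ targets, and we will serve them all with $O(1/\delta)$ vectors.

A *mixture* $\mu$ is a finitely supported probability distribution on vectors. Write $\mathbb E$ for expectation over $\boldsymbol s\sim\mu$, and let $\rho(\mu)=\mathbb E[1/R(\boldsymbol s)]$. Define
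$$\Delta_\ell=\delta4^\ell,\qquad \Theta_\ell=\frac{2u}k\prod_{i=0}^{\ell-1}(1+\Delta_i),\qquad \tau_\ell(v)=\frac{v+2\delta^2u(1-2^{-\ell})}k.$$
Since $\sum_{i<L}\Delta_i\le1/6$, we have $\Theta_\ell\le3u/k$.

A mixture is *$\ell$-valid for $v$* if it has at most $2^\ell$ vectors and satisfies the following conditions:

* (a) each of its vectors has $R(\boldsymbol s)>0$ and $\theta_v(\boldsymbol s)\le\Theta_\ell$;
* (b) $\mathbb E\,\theta_v(\boldsymbol s)\le\tau_\ell(v)$;
* (c) $\gamma\,\mathbb E\,\Gamma(e,\alpha|\boldsymbol s)\le\tau_\ell(v)\alpha+(6u/k)\,\mathbb E\,q(\boldsymbol s)$ for every processed item $e$ and every $\alpha\in\mathbf N$.

Validity at one level implies validity at all higher levels.

We use two operations. To *advance* a mixture for $v$ on a new item $e$, replace each vector $\boldsymbol s$ by $\boldsymbol s+\alpha\chi_e$, where $\alpha=\mathrm{Search}(\boldsymbol s,e,\theta_v(\boldsymbol s),q(\boldsymbol s),R(\boldsymbol s))$. The new vectors are feasible because $\lceil R(\boldsymbol s)\rceil\le k-\boldsymbol s(G)$. For $a<v<b$, the *blend* of mixtures $\mu_a,\mu_b$ at $v$ is $p\mu_a+(1-p)\mu_b$, where $p\in(0,1)$ solves
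$$p(v-a)\rho(\mu_a)=(1-p)(b-v)\rho(\mu_b).\tag{3}$$

Algorithm 2 keeps the best vector it has *recorded*, whose value is $\beta$. For a target $v>\beta$, the mixture $\mathrm{old}(v)$ is initially concentrated on $\boldsymbol 0$. Afterwards it is the mixture computed for $v$ on the previous item. If there is none, it is the blend at $v$ of the pair attached to the closed cell containing $v$.

**Algorithm 2 Streaming with an estimate**

**Input:** the stream, $f,k,d,\gamma,\varepsilon,u$.

1. Set $\boldsymbol z=\boldsymbol 0$ and record $\boldsymbol 0$.
2. For each arriving item $e$:
   1. If $f(\boldsymbol z)<3u$, add $\mathrm{Search}(\boldsymbol z,e,\frac u{4k},\frac k{2d},\infty)$ copies of $e$ to $\boldsymbol z$.
   2. Let $\mathcal C_0$ consist of all level-0 cells, and let $\mathcal C_1,\dots,\mathcal C_L$ be empty. For $\ell=0,\dots,L$:
      * For each left endpoint $a>\beta$ of a cell in $\mathcal C_\ell$ that has no new mixture yet, advance $\mathrm{old}(a)$ to obtain $\mu_a$. Then record all new vectors.
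      * If $\ell<L$, examine each $[a,a+h_\ell)\in\mathcal C_\ell$ with $a+h_\ell>\beta$. If $a\ge\beta+h_\ell/\Delta_\ell$ and some new $\mu_b$ with $b>a$ has $\rho(\mu_a)\le(1+\Delta_\ell)\rho(\mu_b)$, *close* the cell and attach $(\mu_a,\mu_b)$ to it. Otherwise *split* it by putting its eight subcells into $\mathcal C_{\ell+1}$.
   3. Discard the mixtures and closed cells of the previous item.
3. If some target exceeds $\beta$, let $v$ be the least one, and put $\lambda=\gamma u/(26k)$. Complete each vector $\boldsymbol s$ of $\mathrm{old}(v)$ as follows. For each $e$ with $\boldsymbol z(e)>0$, provided $\boldsymbol s(G)<k$, add $\mathrm{Search}(\boldsymbol s,e,\lambda,0,k-\boldsymbol s(G))$ copies of $e$. Record the completed vector.
4. Return the best recorded vector.

**Lemma 2** Let $\mu$ be $\ell$-valid for $v$, with $f(\boldsymbol s)<v$ for all its vectors. After $\mu$ is advanced on $e$, either one of its vectors has value at least $v$, or it is still $\ell$-valid.

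**Proof** Suppose that every new vector $\boldsymbol s'=\boldsymbol s+\alpha\chi_e$ has value below $v$. Let $\theta,q,R$ be the parameters used for $\boldsymbol s$. If $\alpha>0$, then
$$\theta\min\{\alpha+q,R\}\le f(\boldsymbol s')-f(\boldsymbol s)<\theta R.$$
Hence $R(\boldsymbol s')=R-\alpha-q>0$ and $v-f(\boldsymbol s')\le\theta R(\boldsymbol s')$. So $\theta_v(\boldsymbol s')\le\theta$, which preserves (a) and (b).

Lemma 1 applies to every vector and gives $\gamma\Gamma(e,\alpha^*|\boldsymbol s')\le\theta\alpha^*+(6u/k)q(\boldsymbol s')$. Averaging proves (c) for $e$. For earlier items, (c) persists because $\Gamma$ does not increase and $q$ does not decrease. ■

**Lemma 3** Let $\mu_a,\mu_b$ be $\ell$-valid for $a,b$, where $\ell<L$, $a<v<b$, and $v-a\le h_\ell$. Suppose that $\rho(\mu_a)\le(1+\Delta_\ell)\rho(\mu_b)$ and that all vectors of $\mu_a$ have value at most $a-h_\ell/\Delta_\ell$. Then the blend at $v$ is $(\ell+1)$-valid for $v$.

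**Proof** The blend has at most $2^{\ell+1}$ vectors. A vector of $\mu_b$ has $\theta_v\le\theta_b$. A vector of $\mu_a$ has
$$\theta_v(\boldsymbol s)=\theta_a(\boldsymbol s)\Big(1+\frac{v-a}{a-f(\boldsymbol s)}\Big)\le(1+\Delta_\ell)\Theta_\ell.$$
This proves (a).

By Formula (3), the mean of $\theta_v$ under the blend is $p\,\mathbb E_{\mu_a}\theta_a+(1-p)\,\mathbb E_{\mu_b}\theta_b$. Thus (b) and (c) hold with the coefficient $\tau_\ell(\bar v)$, where $\bar v=pa+(1-p)b$. Using Formula (3) again,
$$\bar v-v=p(v-a)\Big(\frac{\rho(\mu_a)}{\rho(\mu_b)}-1\Big)\le h_\ell\Delta_\ell=\delta^2u2^{-\ell}.$$
Therefore $\tau_\ell(\bar v)\le\tau_{\ell+1}(v)$. ■

**Lemma 4** After each item, $\mathrm{old}(v)$ is defined for every target $v>\beta$. It is $\ell$-valid for the least level $\ell$ at which $v$ is a left endpoint. Moreover, Algorithm 2 holds $O(1/\delta)$ vectors at any time.

**Proof** Initially, the mixture concentrated on $\boldsymbol 0$ is 0-valid for every target. We proceed by induction on the items. All vectors in mixtures are recorded. So, by Lemma 2, a new $\mu_a$ is valid at the required level whenever $a>\beta$ after recording.

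Let $v>\beta$ at the end of the iteration. The cells containing $v$ are split until one is closed or level $L$ is reached. If $v$ is the left endpoint of that last cell, it has a new mixture. Otherwise $v$ is interior to a cell closed at some level $\ell$, and it is not a left endpoint at any level up to $\ell$. The attached $b$ is a level-$\ell$ endpoint, so $b\ge a+h_\ell>v$. Lemma 3 now applies.

We count the cells split at level $\ell$. At most $1/\Delta_\ell+2$ of them have $a<\beta+h_\ell/\Delta_\ell$. Let $a_1<\dots<a_n$ be the left endpoints of the others. Since these cells were not closed, $\rho(\mu_{a_i})>(1+\Delta_\ell)\rho(\mu_{a_{i+1}})$. Condition (a) and $h_\ell/\Delta_\ell=u32^{-\ell}$ give
$$\frac1k\le\rho(\mu_{a_i})\le\frac{3u/k}{a_i-\beta}\le\frac{3\cdot32^\ell}k.$$
So $O((\ell+1)/\Delta_\ell)$ cells are split. Each produces at most eight mixtures of at most $2^{\ell+1}$ vectors. The total number of new vectors is
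$$\frac1\delta+\sum_{\ell<L}O\Big(\frac{(\ell+1)2^\ell}{\delta4^\ell}\Big)=O(1/\delta).$$
Only two consecutive generations are held at once. ■

**Theorem 1** If $4u/3\le V\le2u$, then Algorithm 2 returns a feasible vector of value at least $(1-\varepsilon)V$. It stores $O(\gamma^{-2}d\,\varepsilon^{-1/2}\log(2/\varepsilon))$ items.

**Proof** Adding $\alpha>0$ copies of an item to $\boldsymbol z$ gains at least $\alpha u/(4k)+u/(8d)$. Hence $\boldsymbol z(G)\le13k$, and $\boldsymbol z$ has at most $24d+1$ nonzero coordinates. A vector that is advanced has $Q(\boldsymbol s)<k$. The memory bound follows from Formula (2) and Lemma 4.

If $f(\boldsymbol z)<3u$ at the end, Lemma 1 and Formula (1) give $(1+K)V\le f(\boldsymbol z)+Ku/2$. So in either case
$$f(\boldsymbol z)\ge V+u/2.\tag{4}$$

Let $A$ be the returned value, and assume $A<V$. If no target exceeds $\beta$ in Step 3, then $A\ge2u-\delta^2u\ge(1-\varepsilon)V$. Otherwise let $v$ be the target chosen there.

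Let $\boldsymbol s^+$ be the completion of a vector $\boldsymbol s$ of $\mathrm{old}(v)$. If $\boldsymbol s^+(G)<k$, Lemma 1 applies to every call in the completion. Then $f(\boldsymbol z)\le f(\boldsymbol s^+)+13kK\lambda\le A+u/2$, contradicting Formula (4). So the budget is filled, at an average gain of at least $\lambda$ per unit. Since $k-\boldsymbol s(G)>Q(\boldsymbol s)$,
$$f(\boldsymbol s)+\lambda Q(\boldsymbol s)\le A.$$

Apply Formula (1) to a vector attaining $OPT_d$, and average over $\mathrm{old}(v)$. Condition (c), Formula (2), and $6K\kappa u/k=\lambda$ yield
$$\begin{aligned}(1+K)V&\le\mathbb Ef(\boldsymbol s)+K(v+2\delta^2u)+\frac{6Ku}k\,\mathbb E[d\,q(\boldsymbol s)]\\&=\mathbb E[f(\boldsymbol s)+\lambda Q(\boldsymbol s)]+K(v+8\delta^2u)\le A+K(v+8\delta^2u).\end{aligned}\tag{5}$$
The case $v=u$ is impossible, because $A<V$ and $u+8\delta^2u<V$. Thus $v\le A+\delta^2u$ by the minimality of $v$. Formula (5) gives $A\ge V-9\delta^2u\ge(1-7\delta^2)V$. ■

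**Remark 2** The *uncharged variant* sets every $q_i$ to 0 and omits $\boldsymbol z$ and Step 3. Lemmas 2–4 are unchanged. Take $d=k$ and let $v$ be the least target above the final $\beta$. The first line of Formula (5) becomes $(1+K)V\le A+K(v+2\delta^2u)$, so the same guarantee holds against $OPT$. This variant queries only feasible vectors and does not use $\gamma$.

### 2.3 One-pass streaming algorithm

We remove the estimate by running one copy of Algorithm 2 for each relevant $u\in\{(3/2)^i:i\in\mathbf Z\}$. Put $\Lambda=d/\delta^2$, or $\Lambda=k$ in the uncharged variant. Each copy keeps its own $\beta$, and $\beta^*$ is the best value recorded anywhere.

**Algorithm 3 One-pass streaming**

1. Record $\boldsymbol 0$.
2. For each arriving item $e$:
   1. Record $\boldsymbol c(e)\chi_e$.
   2. Start a copy for each $u\in(\beta^*/2,\Lambda\beta^*]$ that has none.
   3. Give $e$ to all copies, and record every feasible reserve vector.
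   4. Delete the copies with $2u\le\beta^*$.
3. Finish the remaining copies and return the best recorded vector.

**Theorem 2** Let $\varepsilon\in(0,1)$, $1\le d\le k$, and $0<\gamma\le\gamma_f$.

(i) Given $d$ and $\gamma$, Algorithm 3 is a deterministic one-pass algorithm whose output is feasible and has value at least
$$(1-\varepsilon)\frac\gamma{1+\gamma}\,OPT_d.$$
It stores $O(\gamma^{-2}d\,\varepsilon^{-1/2}\log^2(2/\varepsilon))$ items. It makes $O(\varepsilon^{-1/2}\log(2d/\varepsilon)\log(2k))$ queries per item, and at most $O(d)$ times this bound after the pass. All queried vectors have size at most $13k$.

(ii) The uncharged variant attains the same ratio against $OPT$. It stores $O(k/\sqrt\varepsilon)$ items and makes $O(\varepsilon^{-1/2}\log^2(2k))$ queries per item, all feasible.

**Proof** Suppose $u>\Lambda\beta^*$. At the zero vector, Algorithm 1 demands a gain of at least $u/\Lambda>\beta^*$, both for a target and for the reserve. No item seen so far provides such a gain. A copy started late is therefore equivalent to one that has read the whole stream.

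Assume $V>0$, and choose $u$ with $4u/3\le V\le2u$. If $2u\le\beta^*$ at the end of the pass, we are done. If $u>\Lambda\beta^*$, a copy for $u$ would return $\boldsymbol 0$, contrary to Theorem 1 or Remark 2. Otherwise the copy is present and gives the claimed value.

There are $O(\log(2\Lambda))$ copies at any time, so Lemmas 1 and 4 give the query bounds.

For the memory, it suffices to count between arrivals, since each new vector is an old one with at most one more item. Only $O(1)$ copies have $u<2\beta^*$. In a copy with $u\ge2\beta^*$, no vector of a mixture has reached a target, and every threshold used in an advance was at least $u/(2k)$. Thus each such vector satisfies
$$\boldsymbol s(G)+Q(\boldsymbol s)\le2kf(\boldsymbol s)/u\le2k\beta^*/u.\tag{6}$$
In the uncharged variant, summing Formula (6) over the copies and their $O(1/\delta)$ vectors gives $O(k/\delta)$ items. With charges, Formulas (2) and (6) give
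$$O\Big(\frac d{\kappa\delta}\sum_{i\ge0}\ln\big(1+(2/3)^i\delta^{-2}\big)\Big)=O\Big(\frac d{\gamma^2\delta}\log^2\frac1\delta\Big).$$

It remains to count the reserves. The copies with $u<8K\beta^*$ contribute $O(d\log(2K))$ items. For $u\ge8K\beta^*$, the reserve has always been feasible, by induction over its steps. Indeed, a feasible $\boldsymbol z$ has $\boldsymbol z(G)\le4k\beta^*/u\le k/2$. The next accepted amount satisfies
$$\alpha u/(4k)\le f(\alpha\chi_e|\boldsymbol z)\le Kf(\alpha\chi_e)\le K\beta^*,$$
so $\alpha\le k/2$. Such a reserve therefore has at most $8d\beta^*/u$ items, and these numbers sum to $O(d)$. ■

### 2.4 Lower bound for every weak DR ratio

We take $\boldsymbol c=\boldsymbol 1$ and $d=k$, and identify vectors with sets. Apart from $k$, $\gamma$, and $K$, the notation of this subsection is local to it.

The first half of the stream offers many types of items, and the second half decides which types were worth storing. We first construct the coverage function underlying what the algorithm sees. We then hide a solution that is about $1+K$ times better.

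Let $N$ be a large multiple of 4, and put $h=1/(4KN)$ and $\nu=2Kh$.

**Lemma 5** There are unit vectors $w^0,\dots,w^N\in\mathbf R^2$ with $w^0=(4/5,3/5)$, and numbers $\xi_0,\dots,\xi_{N-1}>0$, such that
$$w_r^{i+1}=w_r^i\exp(h-\xi_iw_r^i),\qquad \tfrac35\le w_2^i\le w_1^i\le\tfrac45,\qquad h\le\xi_iw_1^i\le\tfrac43h,$$
and $\langle w^i,w^{i'}\rangle\le1-(i-i')^2h^2/800$.

**Proof** Let $\xi_i$ be the unique positive number that makes $w^{i+1}$ a unit vector, and put $\sigma_i=\ln(w_1^i/w_2^i)$. Suppose $\sigma_i\in[0.2,\ln(4/3)]$. Then the coordinate bounds hold, and $0.12\le w_1^i-w_2^i\le0.2$.

Since the norm is preserved, $\xi_iw_2^i\le h\le\xi_iw_1^i$. So $5h/4\le\xi_i\le5h/3$, and
$$\sigma_i-\sigma_{i+1}=\xi_i(w_1^i-w_2^i)\in[0.15h,\ h/3].$$
As $Nh/3\le1/12<\ln(4/3)-0.2$, the supposition holds for all $i$ by induction.

Finally, $0.15h|i-i'|\le|\sigma_i-\sigma_{i'}|\le3\|w^i-w^{i'}\|$, and $\langle w^i,w^{i'}\rangle=1-\|w^i-w^{i'}\|^2/2$. ■

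**The coverage function.** Fix a *scenario* $j\in\{0,\dots,N/2-1\}$, and set
$$\tau=\mathrm e^{jh},\qquad \lambda=\frac{K\tau}{K+1},\qquad W=\frac{(K+1)\tau k}{1+N^{-3/4}}.$$
Then $7k/5\le W\le3Kk$. Let $\Omega=[0,W)\times[0,1)$, with Lebesgue measure.

The stream has rounds $t=0,\dots,2N-1$. Each round consists of groups of $n_0\ge k$ items, and the groups arrive one after another. The items $e$ of a group share a *rate* $p_e:\Omega\to\mathbf R_+$. Define
$$p_X=\sum_{e\in X}p_e,\qquad g(X)=\int_\Omega(1-\mathrm e^{-p_X}).$$
The rates of a round vanish outside one or two *pieces* and are constant on each piece.

A fractional *reference solution* takes $x_t$ copies of an item of one group in each round $t\ge j$. Let $U_t$ be the exponential of minus its total rate from the rounds before $t$, and put $U=U_{2N}$. If the reference group of round $t\ge j$ has rate $p$ on a piece $A$, we *retire* a subset $H\subseteq A$ of relative measure
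$$\psi=K(\mathrm e^{px_t}-1).$$
All later rates vanish on $H$. The details are as follows.

*Early rounds, $t<N$.* Choose disjoint intervals $I_1,I_2\subseteq[0,W)$ of lengths $4k/5$ and $3k/5$. For $t\le N$, let $A_{t,r}$ be the product of the initial $(1-\nu)^t$ fraction of $I_r$ with $[0,1)$, and put
$$P_t=\mathrm e^{th}(1-\nu)^{-t}/k\le3/k.$$
Round $t$ has groups $(t,i)$, $0\le i<N$, with rate $P_tw^i_r$ on the piece $A_{t,r}$. For $t\ge j$, the reference group is $(t,t-j)$, and $x_t=\xi_{t-j}/P_t$. Here $\psi\le K(\mathrm e^{4h/3}-1)\le\nu$, so we can take $H$ to be a vertical strip in $A_{t,r}\setminus A_{t+1,r}$. By the recurrence of Lemma 5,
$$P_t\int_{A_{t,r}}U_t=\begin{cases}\mathrm e^{th}w_r^0,&t\le j,\\ \tau w_r^{t-j},&j\le t\le N.\end{cases}\tag{7}$$

*Late rounds, $t=2N-m$ for $m=N,\dots,1$.* Let $A_N$ be the part of $\Omega$ not yet retired, and put $Z=\int_{A_N}U_N$. Formula (7) gives $Z\ge\tau k/3$. Round $t$ has one group, with rate $p=\tau N/(Zm)\le3N/(km)$ on the piece $A_t$. Define $x_t$ by
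$$\mathrm e^{-px_t}=1-\frac1{(K+1)m},\qquad\text{so that}\qquad \psi=\frac K{(K+1)m-1}\in\Big[\frac1{2m},\frac1m\Big].$$
Retire the top $\psi$ fraction of $A_t$ in the second coordinate, and let $A_{t+1}$ be the rest. Since $(1-\psi)\mathrm e^{-px_t}=1-1/m$, induction gives $\int_{A_t}U_t=Zm/N$.

The last round has $\psi=1$, so the retired sets partition $\Omega$. Also, a reference item $e$ of any round $t\ge j$ has $\int p_eU_t=\tau$.

For $1\le D\le N$, call an early item of group $(t,i)$ *near* if $|t-i-j|\le D$.

**Lemma 6** We have $\int_\Omega(1-U)=W/(K+1)$. Every set $X$ with $|X|\le k$ has $g(X)\le\tau k$. If $X$ also has at most $k/(192K)$ near items, then
$$g(X)\le\tau k-c_1K^{-3}(D/N)^2k,$$
where $c_1>0$ is an absolute constant.

**Proof** Let $A$ be a piece of round $t$, or let $A=\Omega$ and $t=0$. Let $A'$ be a piece of a round $t'\ge\max\{t,j\}$, with retired set $H'$ and parameters $p,\psi$. Then
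$$\int_{A\cap H'}U_{t'}=\psi\int_{A\cap A'}U_{t'}.$$
For an early $A'$, this holds because $U_{t'}$ is constant on $A'$, which lies inside $A$ or is disjoint from it. For a late $A'$, it holds because on $A'$ both $U_{t'}$ and membership in $A$ depend only on the first coordinate. Consequently,
$$\int_{A\cap H'}U=\psi\,\mathrm e^{-px_{t'}}\int_{A\cap A'}U_{t'}=K\int_{A\cap A'}(U_{t'}-U_{t'+1}).$$
Summing over all $A'$ gives $\int_AU=K\int_A(U_t-U)$, that is,
$$\int_AU=\frac K{K+1}\int_AU_t.\tag{8}$$
The case $A=\Omega$ is the first claim.

By Formulas (7) and (8), $\int p_eU=\lambda$ for reference items and late items. For an item of group $(t,i)$,
$$\int p_eU=\begin{cases}\lambda\langle w^i,w^{t-j}\rangle,&t\ge j,\\ \lambda\,\mathrm e^{-(j-t)h}\langle w^i,w^0\rangle,&t<j.\end{cases}$$
This is at most $\lambda$. If the item is not near, it is at most $\lambda(1-D^2h^2/3200)$. For $t\ge j$ this follows from Lemma 5. For $t<j$, use in addition that $i>D/2$ or $j-t>D/2$.

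Put $Y=-\ln U-p_X$. Then $\mathrm e^{-p_X}\ge U(1+Y+Y_+^2/2)$, where $Y_+=\max\{Y,0\}$. Hence
$$g(X)\le\frac W{K+1}-\lambda\sum_tx_t+\sum_{e\in X}\int p_eU-\frac12\int UY_+^2.$$
Since $\int(U_t-U_{t+1})\le\tau x_t$, we have $\tau\sum_tx_t\ge W/(K+1)$. The first two terms therefore total at most $W/(K+1)^2\le(\tau-\lambda)k$. It follows that
$$g(X)\le\tau k-\sum_{e\in X}\Big(\lambda-\int p_eU\Big)-\frac12\int UY_+^2.\tag{9}$$
This proves the second claim. For the third, consider two cases.

(1) $X$ has more than $k/(96K)$ early items. At least $k/(192K)$ of them are not near. As $\lambda\ge1/2$, the sum in Formula (9) is at least $kD^2h^2/(192\cdot6400K)$.

(2) $X$ has at most $k/(96K)$ early items. Consider the sets retired from $A_{t,1}$ for $3N/4\le t<N$. Each has measure at least $Kh\cdot2k/5$, so their union has measure at least $k/40$. On this union, $p_X\le1/(32K)$ and $1/(16K)\le-\ln U\le1/3$. The last term subtracted in Formula (9) is thus at least $\mathrm e^{-1/3}k/(80(32K)^2)$.

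Both losses are at least $c_1K^{-3}(D/N)^2k$ for a suitable $c_1$. ■

**The hidden solution.** In each round $t$ with $j\le t\le2N-N^{3/4}$, choose a set $O_t$ of $\lfloor x_t\rfloor$ *hidden* items from the reference group. In the other rounds let $O_t=\emptyset$. Put $O=\bigcup_tO_t$.

In the rounds with hidden items, $\mathrm e^{px_t}\le1+N^{-3/4}$ on every piece. Thus $\tau x_t\le(1+N^{-3/4})\int(U_t-U_{t+1})$, and summing gives $|O|\le k$.

For a set $S$, let $n_t(S)$ count its items from round $t$, and define
$$b_t(S)=|S\cap O_t|\sum_H\frac{1-\mathrm e^{-p}}\psi\int_H\mathrm e^{-p_{S\setminus O}}.$$
The sum is over the sets $H$ retired in round $t$, with their parameters $p,\psi$. For $y\in[0,1]^{2N}$, put
$$F_y(S)=g(S\setminus O)+\sum_t\big(1+(K-1)y_t\big)b_t(S).$$
Then $W-F_y(S)$ is the sum over all retired sets $H$ of
$$\Big(1-\big(1+(K-1)y_t\big)|S\cap O_t|\frac{1-\mathrm e^{-p}}\psi\Big)\int_H\mathrm e^{-p_{S\setminus O}}.$$
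Because $Kx_t(1-\mathrm e^{-p})\le\psi$, both factors are nonnegative, nonincreasing, and supermodular in $S$. So every $F_y$ is monotone and submodular.

With $a=9KN$, the following bounds hold for every $S$ and every $e\notin O$:
$$b_t(S)\le a\,n_t(S),\qquad b_t(S)\le3kN^{-3/4},\qquad 0\le b_t(S)-b_t(S+e)\le\frac{3N^{1/4}}k\,b_t(S).\tag{10}$$
For the first, each hidden item contributes at most $(3N/k)W\le a$. For the second, $Kb_t(S)$ is at most the measure retired in round $t$, which is at most $WN^{-3/4}$ if $O_t\ne\emptyset$. For the third, only items of rounds up to $t$ affect $b_t$, and their rates are then at most $3N^{1/4}/k$.

The function $F_{\boldsymbol 1}$ gives $O$ the value we want, but it reveals the hidden items on arrival. We therefore switch off the amplification in the current round. Doing so through a smooth concave function will preserve the weak DR ratio.

Let $T>0$ be a parameter. Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(x)=\min\{1,\max\{0,x/T\}\}$. Put $C_t=2T(t+1)$, and for $b,n\in\mathbf R_+^{2N}$ define
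$$B_t=2an_t-\phi(2an_t-b_t-C_t),\qquad J(B)=\max_\pi\Big(\langle\pi,B\rangle-\frac T2\|\pi\|^2\Big),$$
$$\Psi(b,n)=\sum_tB_t-J(B)+J(0),$$
where $\pi$ ranges over probability vectors. We have
$$\min\{2an_t,\,b_t+C_t\}\le B_t\le b_t+C_t+T/2.\tag{11}$$

The gradient of the convex function $J$ is the maximizer $\pi$, which is the projection of $B/T$ onto the simplex. It is $(1/T)$-Lipschitz, and it is the $t$-th unit vector if $B_t\ge B_{t'}+T$ for all $t'\neq t$. Each $B_t$ is concave in $(b,n)$, and $\sum_tB_t-J(B)$ is concave and nondecreasing in $B$. Hence $\Psi$ is concave, with
$$\frac{\partial\Psi}{\partial b_t}=(1-\pi_t)\phi'_t,\qquad \frac{\partial\Psi}{\partial n_t}=2a(1-\pi_t)(1-\phi'_t),\tag{12}$$
where $\phi_t'=\phi'(2an_t-b_t-C_t)$. Let $n^*=\lceil(C_{2N-1}+T)/a\rceil$. Then $\phi'_t=1$ whenever $b_t\le an_t$ and $n_t\ge n^*$.

With $\zeta=10/\sqrt N$, the objective $f$ and the *visible function* $\tilde g$ are
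$$\begin{aligned}f(S)&=F_{\boldsymbol 0}(S)+(K-1)\Psi(b(S),n(S))+2a\sum_t\min\{n_t(S),n^*\}+\zeta|S|,\\ \tilde g(S)&=g(S)+(K-1)\Psi(0,n(S))+2a\sum_t\min\{n_t(S),n^*\}+\zeta|S|.\end{aligned}$$
We choose $N$, then $T$, and then $k$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small in this order, uniformly in $j$ and $n_0$.

**Lemma 7** Let $\omega\in(0,1)$. If $T$ is large in terms of $K,N,\omega$, and $k$ is then large, $f$ is normalized and monotone, with $\gamma_f\ge\gamma$ and $\gamma_f^w\ge\omega$.

**Proof** Clearly $f(\emptyset)=0$. Let $e\notin S$ belong to round $t$. Put $I=1$ if $n_t(S)<n^*$, and $I=0$ otherwise. By the mean value theorem,
$$f(e|S)=F_y(e|S)+(K-1)\frac{\partial\Psi}{\partial n_t}+2aI+\zeta,\qquad y=\nabla_b\Psi,\tag{13}$$
with the derivatives taken at a point of the segment from $(b(S),n(S))$ to $(b(S+e),n(S+e))$. By Formulas (10) and (12), $0\le\partial\Psi/\partial n_t\le2aI$.

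If $e$ is hidden, then $F_{\boldsymbol 0}(e|S)\le F_y(e|S)\le KF_{\boldsymbol 0}(e|S)$. If $e$ is not hidden, then
$$F_y(e|S)=F_{\boldsymbol 1}(e|S)+(K-1)\sum_{t'}(1-y_{t'})\big(b_{t'}(S)-b_{t'}(S+e)\big).$$
Here $1-y_{t'}=\pi_{t'}$ unless $n_{t'}(S)<n^*$. By Formula (10), the sum is nonnegative and at most
$$\frac{3N^{1/4}}k\big(3kN^{-3/4}+2Nan^*\big),$$
which is at most $\zeta$ for large $k$.

Define $m(e,S)$ as $2aI+\zeta+F_{\boldsymbol 0}(e|S)$ for hidden $e$, and as $2aI+\zeta+F_{\boldsymbol 1}(e|S)$ otherwise. This quantity is nonincreasing in $S$, and we have shown that
$$\zeta\le m(e,S)\le f(e|S)\le K\,m(e,S).$$
So $f$ is monotone and $\gamma_f\ge\gamma$.

Let $\hat f(e,S)$ be the right side of Formula (13) with the derivatives taken at $(b(S),n(S))$. Concavity of $\Psi$ and submodularity of the functions $F_y$ and $\min\{n_t,n^*\}$ give
$$f(S')-f(S)\le\sum_{e\in S'\setminus S}\hat f(e,S)\qquad(S\subseteq S').$$
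One item changes each coordinate of $(b,n)$ by at most $a$. By Formula (12), $\nabla\Psi$ is $(C/T)$-Lipschitz, where $C$ depends only on $K$ and $N$. For large $T$, independently of $k$, we thus have
$$\hat f(e,S)\le f(e|S)+(1/\omega-1)\zeta\le f(e|S)/\omega.$$
Hence $\gamma_f^w\ge\omega$. ■

**Lemma 8** (i) Suppose that $S$ lies in the rounds up to $t$, and that it has either no hidden item or exactly one, from round $t$. Then $f(S)=\tilde g(S)$.

(ii) If $|X|\le k$, then $\tilde g(X)\le g(X)+o(1)k$.

(iii) $f(O)\ge(1-o(1))(K+1)\tau k$.

**Proof** (i) On each piece $A$ of round $t\ge j$, with retired set $H$, we have $\int_H\mathrm e^{-p_{S\setminus O}}=\psi\int_A\mathrm e^{-p_{S\setminus O}}$, as in Lemma 6. Thus $F_{\boldsymbol 0}(S)=g(S)$.

Only $b_t$ can be nonzero, so it remains to show that $\Psi$ stays constant as $b_t$ increases from 0. If $2an_t\le C_t$, then $B_t=2an_t$ throughout. Otherwise Formula (11) gives $B_t\ge C_t$. It also gives $B_{t'}\le C_t-T$ for $t'<t$, while $B_{t'}=0$ for $t'>t$. So $\pi_t=1$, and $\partial\Psi/\partial b_t=0$ by Formula (12).

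(ii) By Formula (11), the two middle terms of $\tilde g$ are bounded independently of $k$. The last term is at most $10k/\sqrt N$.

(iii) For fixed $N$ and $k\to\infty$, each $p$ tends to 0 while $px_t$ stays fixed. In a round with hidden items, therefore,
$$K\lfloor x_t\rfloor\frac{1-\mathrm e^{-p}}\psi\longrightarrow\frac{px_t}{\mathrm e^{px_t}-1}\ge\frac1{1+N^{-3/4}}.$$
The sets retired in the other rounds have total measure at most
$$W\prod_{N^{3/4}\le m\le N}\Big(1-\frac1{2m}\Big)=o(1)W.$$
Hence $K\sum_tb_t(O)\ge(1-o(1))W$. By Formulas (10) and (11), $\Psi(b(O),n(O))$ is at least $\sum_tb_t(O)-3kN^{-3/4}$, minus a number independent of $k$. The claim follows. ■

**Theorem 3** There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in(0,1]$, $\omega\in(0,1)$, and $\eta>0$, and let $k$ be sufficiently large in terms of these. For every $M\ge k$ and every randomized one-pass algorithm that stores at most $M$ items, there is an instance with $\boldsymbol c=\boldsymbol 1$, $\gamma_f\ge\gamma$, and $\gamma_f^w\ge\omega$ on which its output $X$ satisfies
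$$\mathbb Ef(X)\le\frac\gamma{1+\gamma}\Big(1-c_0\gamma^5\frac{k^2}{M^2}+\eta\Big)OPT.$$
This holds with unlimited computation and with queries to infeasible sets.

**Proof** Choose $j$ uniformly, and then choose each $O_t$ uniformly within its group. Items are named by their positions. By averaging, it suffices to bound the expected ratio of a deterministic algorithm on this distribution.

Consider the *ideal run*, in which queries are answered by $\tilde g$. Given $j$, this run is independent of $O$. Call it *bad* if a hidden item is in memory when another hidden item of its group arrives, or just after its group ends. Each ordered pair of hidden items, and each single hidden item, causes this with probability at most $M/(n_0-1)$. So the run is bad with probability at most $k^2M/(n_0-1)$, which is negligible for large $n_0$.

If the run is not bad, Lemma 8(i) applies to every query and to the output $X$. The real run then coincides with the ideal one. By Lemma 8(ii) and (iii), the expected ratio is at most
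$$\frac1{K+1}\Big(\mathbb E\,\frac{g(X)}{\tau k}+o(1)\Big),\tag{14}$$
where $X$ is the output of the ideal run.

On early items, $\tilde g$ does not depend on $j$. Neither, then, does the set stored at the end of the early rounds, and this set contains all early items of $X$. Put $D=Nk/(2304KM)\le N$.

Suppose $D\ge1$. An item is near for at most $3D$ of the $N/2$ scenarios. The expected number of near items in the stored set is thus at most $6DM/N=k/(384K)$. By Markov's inequality, the last bound of Lemma 6 applies with probability at least $1/2$. Since $\tau\le2$,
$$\mathbb E\,\frac{g(X)}{\tau k}\le1-\frac{c_1}{4K^3}\Big(\frac DN\Big)^2=1-c_0\gamma^5\frac{k^2}{M^2},\qquad c_0=\frac{c_1}{4\cdot2304^2}.$$

If $D<1$, then $c_0\gamma^5k^2/M^2\le c_1/N^2=o(1)$, and the bound $g(X)\le\tau k$ suffices. In both cases Formula (14) proves the theorem. ■

**Remark 3** Theorem 3 rules out every fixed ratio above $\gamma/(1+\gamma)$ for large $k$, with any memory bound independent of the stream length. For $\varepsilon<c_0\gamma^5/2$, taking $\eta=\varepsilon$ shows that the ratio of Theorem 2 requires $M\ge d\sqrt{c_0\gamma^5/(2\varepsilon)}$ when $k=d$ is large. For fixed $\gamma$, the memory in Theorem 2(i) is therefore optimal as a function of $d$ and $\varepsilon$ up to a factor $O(\log^2(2/\varepsilon))$. The memory in Theorem 2(ii) is optimal up to a constant.

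## 3 Conclusion

Given a bound on the support of the optimum and a lower bound $\gamma$ on the DR ratio, one pass approaches the ratio $\gamma/(1+\gamma)$ with memory independent of the budget. In the element-store model, no fixed lower bound $\omega<1$ on the weak DR ratio improves this limiting ratio or the exponent of $\varepsilon$ in the memory. We have not determined whether the logarithmic factors or the infeasible queries in Theorem 2(i) are necessary, nor the exact dependence of the memory on $\gamma$.

## References

[1] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, An analysis of approximations for maximizing submodular set functions-I, *Math. Program.*, vol. 14, pp. 265–294, 1978.

[2] T. Soma, N. Kakimura, K. Inaba, and K. Kawarabayashi, Optimal budget allocation: Theoretical guarantee and efficient algorithm, in *Proc. ICML*, 2014.

[3] T. Soma and Y. Yoshida, Maximizing monotone submodular functions over the integer lattice, *Math. Program.*, vol. 172, pp. 539–563, 2018.

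[4] A. Das and D. Kempe, Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection, in *Proc. ICML*, 2011.

[5] A. Kuhnle, J. D. Smith, V. G. Crawford, and M. T. Thai, Fast maximization of non-submodular, monotonic functions on the integer lattice, in *Proc. ICML*, 2018.

[6] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications, in *Proc. ICML*, 2019.

[7] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, Streaming submodular maximization: Massive data summarization on the fly, in *Proc. KDD*, 2014.

[8] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi, Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity, in *Proc. ICML*, 2019.

[9] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, The one-way communication complexity of submodular maximization with applications to streaming and robustness, *J. ACM*, 2023.

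[10] M. Hajiaghayi, D. Mittal, and M. Monemizadeh, Optimal streaming submodular maximization over matroids and knapsacks, arXiv:2612.11684, 2026.

[11] E. R. Elenberg, A. G. Dimakis, M. Feldman, and A. Karbasi, Streaming weak submodularity: Interpreting neural networks on the fly, in *Proc. NIPS*, 2017.

[12] Y. J. Wang, D. C. Xu, Y. S. Wang, and D. M. Zhang, Non-submodular maximization on massive data streams, *J. Glob. Optim.*, vol. 76, pp. 729–743, 2020.

[13] J. Tan, Y. Sun, Y. Xu, and J. Zou, Streaming algorithms for non-submodular maximization on the integer lattice, *Tsinghua Sci. Technol.*, vol. 28, no. 5, pp. 888–895, 2023.

[14] B. Awerbuch, Y. Azar, and S. Plotkin, Throughput-competitive on-line routing, in *Proc. FOCS*, 1993.

[15] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida, Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model, arXiv:2002.05477, 2020.

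[16] Y. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.*, vol. 103, pp. 127–152, 2005.
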